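# HOW MANY ENSEMBLE MEMBERS DOES UTILITY-TAILORED ACQUISITION NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Utility-tailored active learning values a label by the expected increase of a strictly proper potential augmented with a hard or smoothed Bayes value. Its theory assumes an exact posterior, whereas implementations reweight a few posterior draws. We determine, up to logarithmic factors, how many draws any rule needs to select a label worth a fixed fraction of the best, given that the best is worth at least $\varepsilon$. Suppose that reference patients can themselves be queried and that predictive label probabilities are bounded away from zero. The quadratic score then needs $\Theta(\varepsilon^{-1/2}\log P)$ draws for $P$ candidates, although reweighting needs order $\varepsilon^{-1}$. Adding the exact Bayes value raises the requirement to $\varepsilon^{-2}$. A margin condition with exponent $\alpha$ lowers it to $\varepsilon^{-\max\{4/(2+\alpha),\,1/2\}}$. One formula covers every margin exponent and every smoothing temperature in $[0,1]$, and a cross-fitted rule attains it without knowing $\varepsilon$ or $\alpha$. When the reference cohort cannot be queried, reweighting is optimal.

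## 1 INTRODUCTION

A Bayesian active learner must predict how each possible label would change its forecasts for other patients. It usually does so by drawing an ensemble from the posterior and reweighting the members by the likelihood of the hypothetical label. Members are expensive, so ensembles are small.

Domain-Utility-Sensitive Active Learning (DUSAL; Anonymous, 2026) adds a decision term to the proper-score criterion BEMPS (Tan et al., 2021). Its Hard variant adds the Bayes value of a utility table, and its Soft variant adds a log-sum-exp smoothing of that value. The greedy branch of its convergence theorem asks for a fixed fraction of the best exact gain. Its main experiments estimate those gains from five members, using a reference cohort taken from the pool. We ask how many members the greedy condition requires, and whether the decision term changes that number.

The answer depends on the size $\varepsilon$ of the best gain. Small gains are unavoidable, because the expected gains of a greedy run have bounded sum. Our contributions are:

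1. **Optimal ensemble size.** Theorem 1 gives bounds that match up to logarithms, jointly in the gain, the temperature, and the margin exponent. Without a margin condition, Hard needs the fourth power of the ensemble that BEMPS needs.
2. **An adaptive selection rule.** A pilot ensemble fixes a metric, in which two independent covariance estimates are multiplied. Queryable reference patients bound the variance of this product, so no dimension or rank assumption is needed.
3. **The cost of finite reweighting.** Theorem 2 determines the ensemble size of the standard implementation and shows that it is minimax for external cohorts.

Table 1: Necessary and sufficient ensemble sizes, with logarithms omitted.

| Potential | Best rule, cohort inside pool | Finite reweighting |
|---|---|---|
| BEMPS, or Soft at fixed $\tau$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1}$ |
| Soft, $\tau\ge\varepsilon$, no margin | $\tau^{-2}+\tau^{-1}\varepsilon^{-1/2}$ | $(\tau\varepsilon)^{-1}$ |
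| Hard, no margin | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| Hard, margin exponent $1$ | $\varepsilon^{-4/3}$ | $\varepsilon^{-4/3}$ |
| Hard, margin exponent $\alpha$ | $\varepsilon^{-\max\{4/(2+\alpha),1/2\}}$ | $\varepsilon^{-\max\{4/(2+\alpha),1\}}$ |

## 2 RELATED WORK

**Monte Carlo value of information.** Score-based and loss-driven acquisitions (Tan et al., 2021; Huang et al., 2026) are nested expectations, whose plug-in estimates are biased (Rainforth et al., 2018). The closest guarantee we know is that of Hironaka et al. (2020). They estimate one expected value of sample information to error $\varepsilon$ at cost $O(\varepsilon^{-2})$, allowing continuous observations and assuming that *updated* decisions are rarely near a tie. We study selection among finite-valued labels, restrict only *current* predictions, and find when fewer draws suffice. Corlay & Enttsel (2026) count posterior samples for a different task, declaring a class by sequential voting.

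**Estimating functionals.** Removing the bias of a squared norm by cross products is classical (Chen & Qin, 2010). Dicker (2014) and Kong & Valiant (2018) estimate explained variance from $O(\sqrt d)$ samples of $d$ isotropic covariates. Here the covariance is unknown and arbitrary, and the acquisition problem itself controls its Hilbert–Schmidt norm. The inequality we use for this also underlies correlation rounding (Barak et al., 2011).

**Other tools.** Our lower bounds use random-sign mixtures (Ingster & Suslina, 2003) and moment matching (Lepski et al., 1999; Cai & Low, 2011; Wu & Yang, 2019). The margin condition follows Mammen & Tsybakov (1999). The Hessian comparison in Lemma 2(a) is the self-concordance property used by Bach (2010).

## 3 ENSEMBLE SIZE FOR NEAR-GREEDY ACQUISITION

Let $\mathcal X$ be a candidate pool and $\mu$ a distribution on a reference cohort $E$, with $|\mathcal X|,|E|\le P$. The cohort is *internal* if $E\subseteq\mathcal X$. There are $K$ outcomes. A *member* is the array $f(x)=p(\cdot\mid x,\theta)$, $x\in\mathcal X\cup E$, for one posterior draw $\theta$.

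Write $p_z=\mathbb Ef(z)$ and $\Sigma(x,z)=\operatorname{Cov}(f(x),f(z))$, and let $\mathbb E_z$ average over $\mu$. For a candidate $x$, which we suppress, set
$$q_y=\mathbb Ef_y(x),\qquad c_y(z)=\operatorname{Cov}(f_y(x),f(z)),\qquad \delta_y(z)=c_y(z)/q_y.$$
Label $y$ has probability $q_y$ and moves $p_z$ to $p_z+\delta_y(z)$.

Let $u_1,\dots,u_M$, with $M\ge2$, be DUSAL's normalized effective utility rows. They satisfy $\|u_a-u_b\|_\infty\le1$. For $\tau\in[0,1]$, define
$$G_\tau(p)=\tfrac12\|p\|_2^2+\lambda V_\tau(p),\qquad V_\tau(p)=\tau\log\sum_ae^{u_a^\top p/\tau},\qquad V_0(p)=\max_au_a^\top p.$$
For $\lambda>0$, the case $\tau=0$ is Hard and $\tau>0$ is Soft. BEMPS is $\lambda=0$, for which we set $\tau=1$. The exact acquisition and its maximum are
$$A_\tau(x)=\mathbb E_z\Big[\sum_yq_yG_\tau(p_z+\delta_y(z))-G_\tau(p_z)\Big],\qquad A^\star=\max_{x\in\mathcal X}A_\tau(x).\tag{1}$$
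The bracket is the *gain at* $z$. Since $\sum_yq_y\delta_y=0$ and $V_\tau$ is convex,
$$A_\tau(x)\ \ge\ \tfrac12\sum_yq_y\mathbb E_z\|\delta_y(z)\|_2^2\ \ge\ \tfrac12\mathbb E_z\|\Sigma(x,z)\|_F^2.\tag{2}$$

### 3.1 SELECTION FROM POSTERIOR DRAWS

Let $\operatorname{gap}(p)=\max_a\min_{b\ne a}(u_a-u_b)^\top p$ be the lead of the best action. It is 1-Lipschitz in $\ell_1$. Fix $\kappa\in(0,1/8]$, $L\ge2$, $\alpha\ge0$, and $\beta\in(0,1)$.

**Assumption 1** (Label probabilities and margin)**.** *Every candidate has $q_y\ge\kappa$ for all $y$, and $\mu\{z:\operatorname{gap}(p_z)\le s\}\le(Ls)^\alpha$ for all $s>0$.*

The margin condition is vacuous at $\alpha=0$. The case $\alpha=1$ is the finite-cohort analogue of a bounded density at the decision boundary.

A *rule* knows $\mu$ and $G_\tau$, observes $S$ independent members, and returns a candidate $\hat x$. It has no other access to the posterior. It is *reliable* on a class of instances if
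$$\mathbb P\{A_\tau(\hat x)\ge\beta A^\star\}\ge2/3$$
on every instance in the class that satisfies Assumption 1 and $A^\star\ge\varepsilon$. *Finite reweighting* is the rule that maximizes (1) under the empirical distribution of the members.

Constants $c,C>0$ depend only on $K,M,\lambda,\kappa,L,\alpha,\beta$. Throughout, $\varepsilon$ is below such a constant and $P\ge3/\varepsilon$.

### 3.2 CROSS-FITTED SECANT ACQUISITION

At any temperature $t>0$, Taylor's formula writes acquisition as a quadratic form in a *secant metric*:
$$A_t(x)=\sum_y\frac1{q_y}\mathbb E_z\,c_y^\top\Gamma_yc_y,\qquad \Gamma_y(z)=\int_0^1(1-v)\nabla^2G_t(p_z+v\delta_y(z))\,dv.\tag{3}$$
A rough estimate of $\Gamma_y$ causes only a relative error. Squaring a noisy estimate of $c_y$ causes an additive bias. We therefore estimate the two separately.

Put $\ell=\lceil\log6P\rceil$, $\eta=(1-\beta)/20$, and $r=C_0\sqrt{\ell/S}$, where $C_0(K,\kappa)$ is fixed in Appendix A.

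**Algorithm 1** (Cross-fitted selection)**.**

1. Set $t=\max\{\tau,r/\eta\}$. Compute $\hat q_y$ and $\hat\Gamma_y$ at temperature $t$ from the empirical distribution of $\lceil S/2\rceil$ pilot members.
2. From the other members, form $16\ell$ disjoint blocks of $n=\lfloor S/(64\ell)\rfloor$ pairs $(f,f')$. Let $\hat c_y^{\,j}(z)$ be the average over block $j$ of $\frac12(f_y(x)-f'_y(x))(f(z)-f'(z))$.
3. Return the candidate maximizing the median, over $i\le8\ell$, of
$$T_i(x)=\sum_y\frac1{\hat q_y}\mathbb E_z\,(\hat c_y^{\,2i-1})^\top\hat\Gamma_y\,\hat c_y^{\,2i}.$$

If some $\hat q_y$ vanishes, the output is arbitrary.

### 3.3 OPTIMAL SIZES AND THE COST OF REWEIGHTING

Define
$$h=\max\{\tau,\varepsilon^{2/(2+\alpha)}\},\qquad \Psi=\frac1{h^2}+\sqrt{\frac{1+h^{\alpha-2}}{\varepsilon}},\qquad \Psi_{\rm rw}=\frac1{h^2}+\frac{1+h^{\alpha-1}}{\varepsilon}.$$
The term $h^{-2}$ pays for locating updated predictions relative to the decision boundary. The second terms pay for separating real covariance from sampling noise.

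**Theorem 1** (Optimal ensemble size)**.** *Consider internal cohorts.*

*(i) For every utility table, Algorithm 1 is reliable if $S\ge C\Psi\log P$.*

*(ii) For the binary zero–one table, no rule is reliable if $S\le c\Psi/\log^3(e/h)$ or if $S\le c\,\varepsilon^{-1/2}\log P$.*

For BEMPS and for Soft at a fixed temperature, the optimal size is thus $\Theta(\varepsilon^{-1/2}\log P)$, with no logarithmic gap. The square root comes from (2). Sampling errors fail to average out over the cohort only when reference patients are strongly correlated. In that case their own labels are valuable, so $A^\star$ is large and more error can be tolerated.

**Theorem 2** (Finite reweighting and external cohorts)**.**

*(i) For every utility table, finite reweighting is reliable on arbitrary cohorts if $S\ge C\Psi_{\rm rw}\log P$.*

*(ii) For the binary zero–one table, suppose $S\le c\Psi_{\rm rw}/\log^3(e/h)$. Then no rule is reliable on arbitrary cohorts, and finite reweighting is unreliable even on internal cohorts.*

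Both theorems are proved in Appendix B.

## 4 CONTROLLED DECISION PROBLEMS

Three finite models give the lower bounds. For binary outcomes, write $F(x)=2p(1\mid x,\theta)-1$ and $m_x=\mathbb EF(x)$. Under the zero–one table, the gap is $|m|$ and, up to affine terms,
$$G_\tau(m)=m^2/4+\lambda\tau\log(1+e^{m/\tau}),\qquad G_0(m)=m^2/4+\lambda m_+.$$

A *probe* is a candidate with no cohort weight. A *patient* is a candidate in the cohort. Any unassigned weight goes to a patient with $F\equiv1/2$. The variables $W_1,W_2,\dots$ are independent fair signs, redrawn for each member, and $N$ is a large constant. Call $t\in\{1,\tau\}$ *admissible* if $\varepsilon\le c_1t^{1+\alpha}$, where the constant $c_1<1$ is small in terms of $N$.

**C1: A label can move patients just past the threshold, or just short of it.** Take probes $x_1,x_2$ with $F(x_j)=W_j$. Each has its own group of $k=\lceil1/h\rceil$ patients, and the $2k$ patients share weight $\varepsilon/h$ equally. Given $W_1,W_2$, their values $F(z)$ are independent signs. In group $j$,
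$$\mathbb E[F(z)\mid W_j=1]=a_z,\qquad \mathbb E[F(z)\mid W_j=-1]=-2\sqrt h.$$
One group has $a_z=Nh$ for many patients. The other has $a_z\le0$ throughout. Matching moments hides which group is which.

**Proposition 1** (Boundary resolution)**.** *If $h$ is below a constant, no rule is reliable on internal cohorts with $S\le ch^{-2}/\log^3(e/h)$.*

This model explains the exponent $4/(2+\alpha)$. A move of length $\sqrt h$ earns base gain of order $h$, so longer moves would make the overshoot irrelevant. The margin condition allows weight $h^{\alpha/2}$ at that distance, which gives $\varepsilon=h^{1+\alpha/2}$.

**C2: A label's information can be spread thinly.** For admissible $t$, let $k=\lceil t^\alpha/\varepsilon\rceil$ patients share weight $t^\alpha$ equally, with $F(z)=(t+\sigma_z)/2$. Keep the two probes. Given $W_1,W_2$, the $\sigma_z$ are independent signs with means $\omega\xi_zW_g$, where $\omega^2=N\varepsilon t^{1-\alpha}$. The index $g\in\{1,2\}$ and the signs $\xi_z$ are fixed but unknown.

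**Proposition 2** (Covariance detection)**.** *For admissible $t$, reliability on internal cohorts requires $S>c\sqrt{t^{\alpha-2}/\varepsilon}$ and $S>c\varepsilon^{-1/2}\log P$. Reliability on arbitrary cohorts requires $S>ct^{\alpha-1}/\varepsilon$.*

**C3: Reweighting can prefer a label that is worth nothing.** For admissible $t$, let a block of $\lceil1/\varepsilon\rceil$ patients share weight $t^\alpha/2$ equally, with $F(z)=(t+\sigma_z)/2$ for independent fair signs $\sigma_z$. Give the remaining weight to a patient $z^\star$ with $F(z^\star)=1/2+\sqrt{N\varepsilon}\,W_1$. The probes have $F(x_1)=W_1/2$ and $F(x_2)=W_2$. Probe $x_2$ is independent of the cohort, but members disagree about it more.

**Proposition 3** (Reweighting bias)**.** *For admissible $t$ and $C\le S\le ct^{\alpha-1}/\varepsilon$, finite reweighting is unreliable on internal cohorts.*

## 5 LIMITATIONS AND CONCLUSION

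Hard's exact regret interpretation has a sampling cost. In the worst case it raises the required ensemble from about $\varepsilon^{-1/2}$ to about $\varepsilon^{-2}$ members, and no estimator avoids this. Smoothing and margins reduce the cost by the amounts in Theorem 1.

The results concern one selection from exact, independent posterior draws. They do not bound the labels used by a whole run, and they do not show that ensemble size caused DUSAL's inconclusive public-data comparisons. Logarithmic gaps remain, and the lower bounds are proved for one table. The constants are not optimized and deteriorate as $\kappa\to0$. Reference patients who can no longer be queried make a cohort external. We have not tested Algorithm 1 empirically.

## A SMOOTHING AND SECANT-METRIC DETAILS

The margin condition at levels $s$ and above gives
$$\mathbb E_ze^{-\operatorname{gap}(p_z)/s}\le\sum_{i\ge0}e^{-i}\{L(i+1)s\}^\alpha\le Cs^\alpha.\tag{4}$$

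**Lemma 1** (Temperature comparison)**.** *If $\tau<t<h$, then*
$$|A_t(x)-A_\tau(x)|\le C\,(t/h)\,\{\varepsilon+A_\tau(x)\}.$$
*The margin condition is needed only at levels $s\ge\sqrt h$.*

*Proof.* Since $\tau<h$, we have $\varepsilon=h^{1+\alpha/2}$. Put $s=\sqrt h\ge t$. Log-sum-exp increases with temperature, so
$$0\le V_t(p)-V_\tau(p)\le V_t(p)-V_0(p)\le tMe^{-\operatorname{gap}(p)/s}.$$
If $\max_y\|\delta_y(z)\|_1\le s$, the two gains at $z$ therefore differ by at most $\lambda tMe^{1-\operatorname{gap}(p_z)/s}$. At any other $z$ they differ by at most $\lambda tM$. By (2), $q_y\ge\kappa$, and Markov's inequality, those other points have weight at most $CA_\tau(x)/s^2$. With (4), the total is at most $Ct\{h^{\alpha/2}+A_\tau(x)/h\}$. □

**Lemma 2** (Secant metric)**.** *Let $0<t\le1$, and let $\|\cdot\|$ denote the operator norm.*

*(a) $\nabla^2G_t(p')\preceq e^{\|p-p'\|_1/t}\,\nabla^2G_t(p)$.*

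*(b) $\mathbb E_z\|\Gamma_y(z)\|^i\le C\{1+t^{\alpha-i}+A_t(x)/t^{i+1}\}$ for $i=1,2$.*

*Proof.* With soft action probabilities $\rho_a(p)\propto e^{u_a^\top p/t}$,
$$v^\top\nabla^2G_t(p)v=\|v\|_2^2+\frac\lambda t\min_{w\in\mathbb R}\sum_b\rho_b(p)(u_b^\top v-w)^2.\tag{5}$$
Part (a) follows from $\rho_b(p')\le e^{\|p-p'\|_1/t}\rho_b(p)$.

For (b), let $a$ be optimal at $p=p_z$, and let $p'$ lie between $p$ and $p+\delta_y(z)$. Taking $w=u_a^\top v$ in (5) gives
$$\|\nabla^2G_t(p')\|\le1+\lambda K\{1-\rho_a(p')\}/t.$$
The Kullback–Leibler divergence dominates $\sum_b(\sqrt{\rho_b(p')}-\sqrt{\rho_b(p)})^2$. Summing over $b\ne a$ therefore yields
$$1-\rho_a(p')\le2Me^{-\operatorname{gap}(p)/t}+\min\{1,\,2\operatorname{KL}(\rho(p)\|\rho(p'))\}.$$
Direct substitution shows that the Bregman divergence $D_{V_t}(p',p)$ equals $t\operatorname{KL}(\rho(p)\|\rho(p'))$ (Anonymous, 2026, Proposition 1). Bregman divergence increases along rays from $p$. Hence
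$$\lambda t\operatorname{KL}(\rho(p)\|\rho(p'))\le \Delta(z):=D_{G_t}(p+\delta_y(z),p).$$
Combining these bounds,
$$\|\Gamma_y(z)\|\le C\big[1+t^{-1}e^{-\operatorname{gap}(p_z)/t}+\min\{t^{-1},\Delta(z)t^{-2}\}\big].$$
Raise this to the power $i$, and use (4) and $\mathbb E_z\Delta\le A_t(x)/\kappa$. □

**Empirical accuracy.** The quantities $q_y$, $p_z$, and $\mathbb E[f_y(x)f(z)]$ comprise $O(K^2P^2)$ means of variables in $[0,1]$. Also $p_z+\delta_y(z)=\mathbb E[f_y(x)f(z)]/q_y$, with $q_y\ge\kappa$. Hoeffding's inequality and a union bound thus give $C_0(K,\kappa)$ with the following property. If $r=C_0\sqrt{\ell/S}\le1/2$, estimates from at least $S/2$ members satisfy
$$|\hat q_y/q_y-1|\le r,\qquad\|\hat p_z-p_z\|_1\le r,\qquad\|\hat\delta_y(z)-\delta_y(z)\|_1\le r\tag{6}$$
for all $x,y,z$, with probability at least $5/6$. On this event, Lemma 2(a) gives
$$e^{-2r/t}\,\Gamma_y\preceq\hat\Gamma_y\preceq e^{2r/t}\,\Gamma_y.\tag{7}$$

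## B FORMAL PROOFS

### B.1 CROSS-FITTED SELECTION

*Proof of Theorem 1(i).* Let $S\ge C_\star\Psi\ell$ for a large constant $C_\star$, and condition on a pilot satisfying (6). Then $r\le C_0h/\sqrt{C_\star}$ and $t\le1$.

**Mean.** Either $t=\tau$, or $t/h\le C_0/(\eta\sqrt{C_\star})$ and Lemma 1 applies. In both cases $|A_t(x)-A_\tau(x)|\le\eta A^\star$. The block estimates are independent and unbiased, so
$$\mathbb ET_i(x)=\sum_y\hat q_y^{-1}\mathbb E_zc_y^\top\hat\Gamma_yc_y.$$
By (3), (6), (7), and $r\le\eta t$, this is within a factor $1\pm4\eta$ of $A_t(x)$. Therefore
$$|\mathbb ET_i(x)-A_\tau(x)|\le6\eta A^\star.\tag{8}$$

**Variance.** Fix $x,y$. In $L^2(\mu;\mathbb R^K)$, consider the random vector
$$X(z)=\tfrac12(f_y(x)-f_y'(x))\,\hat\Gamma_y(z)^{1/2}(f(z)-f'(z)).$$
Its mean $\zeta$ satisfies $\|\zeta\|^2\le CA^\star$ by (3) and (7). Since $|f_y-f'_y|\le1$, its covariance operator $\Lambda$ is dominated by the positive operator with kernel $\hat\Gamma_y(z)^{1/2}\Sigma(z,z')\hat\Gamma_y(z')^{1/2}$. Let $R$ be the Hilbert–Schmidt norm of the latter, so that $\|\Lambda\|^2\le\operatorname{tr}\Lambda^2\le R^2$. The inner product of two independent averages of $n$ copies of $X$ has variance
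$$\frac2n\langle\zeta,\Lambda\zeta\rangle+\frac{\operatorname{tr}\Lambda^2}{n^2}\le\frac{CA^\star R}n+\frac{R^2}{n^2}.\tag{9}$$

Using $ab\le(a^2+b^2)/2$ and symmetry,
$$R^2\le\mathbb E_{z,z'}\|\hat\Gamma_y(z)\|\,\|\hat\Gamma_y(z')\|\,\|\Sigma(z,z')\|_F^2\le\mathbb E_z\Big[\|\hat\Gamma_y(z)\|^2\,\mathbb E_{z'}\|\Sigma(z,z')\|_F^2\Big].$$
Each $z$ is a candidate, so (2) bounds the inner expectation by $2A^\star$. This is the only use of an internal cohort. Lemma 2(b) and (7) now give
$$R/A^\star\le C\sqrt{(1+t^{\alpha-2})/\varepsilon}+Ct^{-3/2}.$$
If $\alpha\ge2$ or $t\ge h$, the first term is at most $C\Psi$. Otherwise $\tau\le t<h$, so $\varepsilon=h^{1+\alpha/2}\ge t^{1+\alpha}$ and $t^{\alpha-2}/\varepsilon\le t^{-3}$. In all cases $R/A^\star\le C(\Psi+t^{-3/2})$.

Since $t\ge r/\eta$ and $n\ge cS/\ell$, it follows that
$$R/(nA^\star)\le C(C_\star^{-1}+C_\star^{-1/4}).$$
Insert this in (9) and sum the standard deviations over $y$, using $\hat q_y\ge\kappa/2$. For large $C_\star$, we obtain $\operatorname{Var}T_i(x)\le(\eta A^\star)^2/4$.

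**Selection.** By (8) and Chebyshev's inequality, each $T_i(x)$ is within $7\eta A^\star$ of $A_\tau(x)$ with probability at least $3/4$. The median of $8\ell$ independent copies violates this with probability at most $e^{-\ell}\le1/(6P)$. With overall probability at least $2/3$, the pilot and all medians are accurate. The selected candidate then loses at most $14\eta A^\star\le(1-\beta)A^\star$. □

### B.2 FINITE REWEIGHTING

*Proof of Theorem 2(i).* Choose a small constant $\gamma$, and then let $S\ge C_\star\Psi_{\rm rw}\ell$ with $C_\star$ large in terms of $\gamma$. Set $t=\max\{\tau,\gamma h\}$ and assume (6). Then $r\le\gamma t$. Also $|A_t(x)-A_\tau(x)|\le C\gamma A^\star$, by Lemma 1 if $t>\tau$.

By (6) and (7), the empirical acquisition $\hat A_t(x)$ is within a factor $1\pm4\gamma$ of
$$Q=\sum_yq_y\mathbb E_z\hat\delta_y^\top\Gamma_y\hat\delta_y.$$
The triangle inequality for this quadratic form and Lemma 2(b) give
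$$\big(\sqrt Q-\sqrt{A_t(x)}\big)^2\le r^2\max_y\mathbb E_z\|\Gamma_y\|\le C\gamma^{-2}r^2\Psi_{\rm rw}A^\star\le\gamma^2A^\star.$$
Hence $|\hat A_t(x)-A_t(x)|\le C\gamma A^\star$.

The empirical posterior satisfies Assumption 1 with constants $\kappa/2$ and $2L$ at all levels $s\ge r$. If $t>\tau$, Lemma 1 applies to it and gives
$$|\hat A_t(x)-\hat A_\tau(x)|\le C\gamma\{\varepsilon+\hat A_\tau(x)\}.$$
For small $\gamma$, the three comparisons imply $|\hat A_\tau(x)-A_\tau(x)|\le(1-\beta)A^\star/2$ for every $x$. □

### B.3 LOWER BOUNDS

In the binary models, a label $y=\pm1$ at $x$ has probability $(1+ym_x)/2$ and moves $m_z$ by $y\operatorname{Cov}(F(x),F(z))/(1+ym_x)$. Before affine terms are dropped, $G_\tau$ is $(1+\lambda)/2$-Lipschitz in $m$. Thus
$$\text{gain of }x\text{ at }z\ \le\ \tfrac{1+\lambda}2\,|\operatorname{Cov}(F(x),F(z))|.\tag{10}$$
For $\tau>0$ we have $G_\tau''=\frac12+\frac\lambda{4\tau}\operatorname{sech}^2\frac m{2\tau}$, while $G_0''=\frac12$ away from zero. So, for admissible $t$ and uniformly in $\tau$,
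$$G_\tau''\ge c_0/t\ \text{ on }(0,t),\qquad G''_\tau\le C\ \text{ on }[1/4,3/4].\tag{11}$$

All candidates below have $|m_x|\le3/4$, as Assumption 1 requires. In C2 and C3, weight at most $t^\alpha$ has gap $t/2$ and the rest has gap $1/2$, so the margin condition holds.

*Proof of Proposition 1.* **Matched laws.** Let $d=\lceil\log_2(200k)\rceil$, $v_\star=1+d^{-2}$, and $v_i=\cos(i\pi/d)$ for $0\le i\le d$. Lagrange interpolation gives weights with $\psi(v_\star)=\sum_iw_i\psi(v_i)$ for every polynomial $\psi$ of degree at most $d$. The weights sum to one and have signs $(-1)^i$. Applying the identity to the Chebyshev polynomial gives
$$\sum_i|w_i|=\cosh(d\operatorname{arccosh}v_\star)\le\cosh\sqrt2<3.$$

Consider the measure with masses $w_i^+$ at $v_i$, and the measure with masses $w_i^-$ at $v_i$ and mass one at $v_\star$. Their moments agree through order $d$, and their common mass is below two. Normalize them and map them by $v\mapsto Nhd^2(v-1)$, obtaining $\nu_0$ and $\nu_1$ respectively. Then $\nu_0$ is supported on nonpositive numbers and $\nu_1\{Nh\}\ge1/2$. Both are supported in $[-R,R]$, where now $R=2Nhd^2$. For small $h$ we have $R\le\sqrt h$.

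Choose $g\in\{1,2\}$ uniformly. Draw the $a_z$ independently, from $\nu_1$ in group $g$ and from $\nu_0$ in the other group. This fixes an instance, from which the members are then drawn. Group patients have $m_z=a_z/2-\sqrt h\le-\sqrt h/2$ and total weight $\varepsilon/h\le h^{\alpha/2}$, so the margin condition holds.

**Gains.** The functions $\tau\log(1+e^{m/\tau})$ and $m_+$ differ by a number in $[0,h]$. The gain of a probe at one of its patients is therefore within $\lambda h$ of
$$\tfrac14(\sqrt h+a_z/2)^2+\tfrac\lambda2(a_z)_+.$$
The other group's probe thus has acquisition at most $(1+\lambda)\varepsilon$. So does every patient, by (10): its own weight is at most $\varepsilon/2$, and its covariance with any other patient is at most $9h/4$ within its group and zero otherwise.

For small $h$, with probability at least $0.99$, at least a quarter of group $g$ has $a_z=Nh$. Gains are nonnegative, so on this event
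$$A_\tau(x_g)\ge\lambda(N/2-1)\varepsilon/8.$$
Here $\lambda>0$, since $h<1$. For large $N$, a reliable rule must then return $x_g$. It consequently identifies $g$ with probability at least $0.66$.

**Indistinguishability.** Condition on the probe values in all members. The patients' records are then independent. The part of a record that depends on $a_z$ consists of $S'\le S$ independent signs $\sigma_s$ with mean $a_z$. Its density with respect to fair signs is
$$\prod_{s\le S'}(1+a_z\sigma_s)=\sum_{I\subseteq[S']}a_z^{|I|}\prod_{s\in I}\sigma_s.$$
By orthogonality and moment matching, the $\nu_0$ and $\nu_1$ mixtures have squared $L^2$ distance at most $4\sum_{i>d}\binom SiR^{2i}$.

If $S\le d/(4eR^2)$, then $\binom SiR^{2i}\le4^{-i}$ for $i>d$, and the total variation distance is at most $2^{-d}$. Over all $2k$ patients, the laws under $g=1$ and $g=2$ differ by at most $0.01$. No rule then identifies $g$ with probability above $0.505$. Finally, $d/(4eR^2)=1/(16eN^2h^2d^3)$. □

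*Proof of Proposition 2.* Admissibility ensures $\omega\le\min\{t,\beta/4\}$. Probe $x_g$ moves each of the $k$ patients from $t/2$ by $\pm\omega/2$. By (11),
$$A_\tau(x_g)\ge c_0t^{\alpha-1}\omega^2/8=c_0N\varepsilon/8.$$
The other probe has acquisition zero.

A patient's label moves each other patient by at most $\omega^2/2$. Let $\phi(v)=D_{G_\tau}(t/2+v,t/2)$. Convexity gives $\phi(\omega v)\le\omega\phi(v)$, so this label's gain at another patient is at most $2\omega$ times that of $x_g$. By (10), its weighted gain at itself is at most $(1+\lambda)\varepsilon$. For large $N$, only $x_g$ achieves $\beta A^\star$.

Draw the $\xi_z$ as independent fair signs. Compare the resulting law of $S$ members with the law under which all $W_j$ and $\sigma_z$ are independent and fair. For either $g$, with $\xi'$ an independent copy of $\xi$,
$$1+\chi^2=\mathbb E_{\xi,\xi'}\prod_z(1+\omega^2\xi_z\xi'_z)^S\le\cosh(S\omega^2)^k\le e^{kS^2\omega^4/2}.$$
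If $S\le c/(\omega^2\sqrt k)$, both laws are within total variation $0.05$ of the same law. Then $g$ is identified with probability at most $0.55$. Since $k\le2t^\alpha/\varepsilon$, this proves the first bound.

For arbitrary cohorts, remove the patients from the pool and take $k=1$. The same calculation requires $S>c/\omega^2$, which is the last bound.

For the factor $\log P$, use $P-1$ probes with $F(x_j)=W_j$ and one patient of weight one. Set $F(z)=1/2+\varepsilon^{1/4}\sigma$, where the sign $\sigma$ has conditional mean $N\varepsilon^{1/4}W_g$. Probe $x_g$ has acquisition at least $N^2\varepsilon/4$, and the other probes have zero. By (11), the patient has at most $C\varepsilon$, with $C$ independent of $N$. A reliable rule must therefore identify $g$. Each member has divergence at most $N^2\sqrt\varepsilon$ from the law with all signs independent. Fano's inequality gives
$$SN^2\sqrt\varepsilon\ge\tfrac23\log(P-1)-\log2.\qquad\square$$

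*Proof of Proposition 3.* We have $A_\tau(x_1)\ge N\varepsilon/32$ and $A_\tau(x_2)=0$. By (10) and (11), every patient has acquisition at most $(1+\lambda)\varepsilon$ when $\varepsilon$ is small. For large $N$, only $x_1$ achieves $\beta A^\star$.

Let $Z_j$ be the weighted gain on the block, under the empirical posterior, of observing $W_j$ exactly. The pair $(Z_1,Z_2)$ is exchangeable, and $\hat A_\tau(x_2)\ge Z_2$. The label of $x_1$ reports $W_1$ with probability $1/2$ and a fair coin otherwise. Revealing which case occurred can only increase its gain. Bounding the gain at $z^\star$ by (11), we obtain
$$\hat A_\tau(x_1)\le Z_1/2+CN\varepsilon.\tag{12}$$

Put $v=S^{-1/2}$. For $S\ge C$, with probability at least $0.95$, each sign of $W_2$ occurs in at least $S/4$ members. Condition on such values of $W_2$. By the Berry–Esseen theorem, each block patient independently has probability at least $c$ of having updated empirical means $m^-\le t/2-v$ and $m^+\ge t/2+v$.

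Such a patient's gain is
$$\int_{m^-}^{m^+}\min\{\hat q_-(m-m^-),\,\hat q_+(m^+-m)\}\,G_\tau''(dm)\ \ge\ \frac v8\cdot\frac{c_0}t\min\{v,t\}.$$
Here we restricted the integral to $|m-t/2|<\min\{v,t\}/2$ and used $\hat q_\pm\ge1/4$. The block has at least $1/\varepsilon$ patients, so Hoeffding's inequality gives
$$Z_2\ge c\min\{t^{\alpha-1}/S,\ t^\alpha/\sqrt S\}$$
with overall probability at least $0.9$.

Since $\varepsilon\le t^{1+\alpha}$, this bound exceeds $2CN\varepsilon$ whenever $S\le c't^{\alpha-1}/\varepsilon$ with $c'$ small. Also $\mathbb P(Z_1\le Z_2)\ge1/2$. By (12), finite reweighting ranks $x_2$ strictly above $x_1$ with probability at least $0.4$. □

*Proof of Theorems 1(ii) and 2(ii).* It suffices to obtain each term of $\Psi$ and $\Psi_{\rm rw}$ separately.

The value $t=1$ is admissible, so Propositions 2 and 3 give the terms $\varepsilon^{-1/2}\log P$ and $\varepsilon^{-1}$. Proposition 2 also excludes the bounded values of $S$ that Proposition 3 omits. Proposition 1 gives $h^{-2}/\log^3(e/h)$ for small $h$. For other $h$, this term is bounded.

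It remains to obtain $\sqrt{h^{\alpha-2}/\varepsilon}$ and $h^{\alpha-1}/\varepsilon$. If $\varepsilon>c_1h^{1+\alpha}$, both are at most $Ch^{-2}$ and are already covered. Otherwise $\varepsilon<h^{1+\alpha/2}$, which forces $h=\tau$. Then $t=\tau$ is admissible, and Propositions 2 and 3 give both terms. □
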